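\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Binom}{\mathsf{Binom}}
\newcommand{\Ber}{\mathsf{Ber}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A short analysis of the Poisson binomial mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, \"Ozg\"ur and Kairouz on the
privacy, communication cost and accuracy of the Poisson binomial mechanism
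(PBM). The hard part of that theorem is a bound on the R\'enyi divergence
between two sums of independent Bernoulli variables that differ in one
parameter. By exchanging two summation variables, we write the likelihood
ratio of the sums as one plus the conditional expectation of an average of
$n$ bounded, centered terms. Jensen's inequality and Hoeffding's lemma then
give the bound, with an explicit constant and for the full range of
parameters. The argument treats unequal parameters directly, with no
reduction to extremal or identically distributed clients.
\end{abstract}

\section{Introduction}

In federated learning with secure aggregation (SecAgg) \citep{bonawitz}, a
server sees only the sum of the clients' integer messages, and this sum
should be differentially private. In the Poisson binomial mechanism of
\citet{cok}, each client sends a binomial variable whose success probability
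encodes its data. Their main theorem says that the resulting estimate of the
mean is unbiased, is cheap to communicate, and has the privacy-accuracy
trade-off of the Gaussian mechanism up to a constant factor.

The claims about accuracy and communication are direct calculations. The
privacy claim comes down to a statement about coins. If $n$ independent coins
have biases within $\theta\le\frac14$ of $\frac12$, then changing one bias
within this range moves the law of the number of heads by
$O(\alpha\theta^2/n)$ in R\'enyi divergence of order $\alpha$. When the
original biases are all equal this is easy, because the likelihood ratio is
an average of $n$ independent terms. Most of the effort in earlier proofs goes
into dealing with unequal biases.

In this paper we show that the easy argument also works for unequal biases,
once each term of the average is given a suitable weight. The weights depend
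only on the outcome of the coin being changed. Given that outcome, the terms
are still independent, so Hoeffding's lemma applies as before.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove an exact identity for the likelihood ratio of two Poisson
binomial distributions that differ in one parameter (Lemma~\ref{lem:swap}).
This is the new ingredient.
\item We deduce the divergence bound and the main theorem of
\citet[Theorems~3.3 and~2.1]{cok}, with explicit constants.
\item In an appendix, which the main proof does not use, we refine the last
step. This shows that the scalar PBM attains the constant of the Gaussian
mechanism as $\theta\to0$, as \citet{cok} observed numerically.
\end{itemize}

\subsection{Problem setup and prerequisites}\label{sec:setup}

Client $i\in\{1,\dots,n\}$ holds a vector $x_i\in\R^d$ with
$\|x_i\|_2\le c$. The server outputs an estimate $\hat\mu$ of
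$\mu=\frac1n\sum_i x_i$, whose mean squared error (MSE) is
$\E\|\hat\mu-\mu\|_2^2$.

\paragraph{Secure aggregation.}
Each client submits a vector in $\mathbb{Z}_M^L$, at a cost of
$L\lceil\log_2M\rceil$ bits. The server learns the sum of these vectors
modulo $M$ and nothing else.

\paragraph{Differential privacy.}
For positive probability mass functions $P,Q$ on a finite set and $\alpha>1$,
the R\'enyi divergence is
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_{S\sim Q}
\left[\left(\frac{P(S)}{Q(S)}\right)^{\alpha}\right].
\]
Two datasets are neighbors if they differ in the vector of one
client.\footnote{These are the conventions used in the proofs of \citet{cok}.
Their Definition~1.1 mentions adding or removing a client, but the divergence
they bound is the one for replacing a client's data. Their Definition~1.2 has
$1/\alpha$ in place of $1/(\alpha-1)$, which only makes the divergence
smaller.}

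\begin{definition}[R\'enyi differential privacy \citep{mironov}]
A mechanism is $(\alpha,\varepsilon)$-RDP if its output laws $P,Q$ on any two
neighboring datasets satisfy $D_\alpha(P\|Q)\le\varepsilon$.
\end{definition}

\paragraph{Standard facts.}
The divergence $D_\alpha$ is additive over product distributions, does not
increase when the same function is applied to both outputs (data processing),
and is nondecreasing in $\alpha$ \citep{veh}. We also use Hoeffding's lemma
\citep{hoeffding}: if $\xi$ has mean zero and lies in an interval of length
$w$, then $\E e^{t\xi}\le e^{t^2w^2/8}$ for all real $t$. Apart from Jensen's
inequality, the privacy proof quotes nothing else.

\subsection{Related works}

The proof of \citet{cok} uses quasi-convexity to move every bias to
$\frac12\pm\theta$, and then discards half of the clients so that the
remaining unchanged coins are identical. This leaves two cases. In one, the
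likelihood ratio is an affine function of the count. In the other, it is the
reciprocal of an affine function. Each needs its own sub-Gaussian estimate.
Our Steps~1 and~2 replace all of this. We keep the routine parts of their
argument: the reduction to one trial per client, the use of $r\le e^{r-1}$
and of monotonicity in $\alpha$, the variance calculation, and the passage to
$d$ dimensions.

Summing bits is equivalent to shuffling them \citep{cheu}. Results on
privacy amplification by shuffling therefore also apply, with local privacy
parameter given by $e^{\varepsilon_0}=\frac{1+2\theta}{1-2\theta}$. In
particular, the RDP bound
$2\alpha e^{4\varepsilon_0}(e^{\varepsilon_0}-1)^2/n$ of
\citet[Remark~1]{efmrtt} has the right order for $\theta\le\frac14$, though
it grows as $(1-2\theta)^{-6}$ rather than $(1-2\theta)^{-4}$. Their proof
swaps the changed client with a random one and reveals the messages in turn.
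It bounds the posterior probability of that client's position, applies
amplification by subsampling to each message, and composes the resulting
guarantees adaptively. The idea of swapping client $1$ with client $i$ is
theirs. We apply the swap only to the \emph{signed difference} of the two
laws. The reference measure then remains a product, and the posterior,
subsampling and composition steps are not needed.

The privacy blanket \citep{bbgn}, the reduction of \citet{girgis}, and the
clone method \citep{fmt21,fmt23} write each client's distribution as a
mixture, so that a random subset of the clients is identically distributed.
One must then control the size of this subset. For R\'enyi divergence,
\citet{girgis} bound separately the event that it is small, and \citet{fmt23}
convert truncated tail bounds into moment bounds. Our average always has
exactly $n$ terms.

Two special cases of Lemma~\ref{lem:swap} are known. For identically
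distributed clients, the representation by an empirical average is used by
\citet{bbgn} and by \citet{girgis}, who combine it with a sub-Gaussian bound
as we do. The case $i=1$ is the usual formula for the likelihood ratio of a
statistic. \citet[Lemmas~4.1 and~4.2]{shvets} records both cases and analyzes
the second through asymptotic expansions. We have not seen the weighted
identity for $i\ge2$ and unequal biases in earlier work.

\section{Main Results}

Algorithm~\ref{alg:pbm} is the mechanism of \citet{cok}. It uses a public
matrix $U\in\R^{d\times L}$ to represent each input by $L$ small coefficients
(Definition~\ref{def:kashin}), and it privatizes each coefficient separately.

\begin{algorithm}[ht]
\caption{The Poisson binomial mechanism \citep{cok}}
\label{alg:pbm}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1,\dots,x_n$; parameters $m,\theta$; a Kashin frame
$U\in\R^{d\times L}$ of level $K$. Put $c'=cK/\sqrt d$.
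\FOR{each client $i$}
\STATE Compute $y_i\in[-c',c']^L$ from $x_i$, with $Uy_i=x_i$.
\STATE Draw $Z_{ij}\sim\Binom\bigl(m,\frac12+\frac{\theta}{c'}y_{ij}\bigr)$
independently for $j=1,\dots,L$.
\STATE Submit $Z_i=(Z_{i1},\dots,Z_{iL})$ to SecAgg with modulus $M=nm+1$.
\ENDFOR
\STATE The server sets
$\hat y_j=\frac{c'}{nm\theta}\bigl(\sum_iZ_{ij}-\frac{nm}2\bigr)$ for
$j=1,\dots,L$.
\STATE \textbf{Return:} $\hat\mu=U\hat y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n,m\ge1$ be integers, $0<\theta<\frac12$, and $\|x_i\|_2\le c$ for all
$i$. Then the following hold for Algorithm~\ref{alg:pbm}.
\begin{itemize}
\item For every $\alpha>1$, the sum $\sum_iZ_i$, and hence $\hat\mu$, is
$(\alpha,\varepsilon(\alpha))$-RDP with
\[
\varepsilon(\alpha)=\frac{32\,\theta^2}{(1-2\theta)^4}\cdot
\frac{\alpha Lm}{n}.
\]
\item Each client sends $L\lceil\log_2(nm+1)\rceil$ bits.
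\item The estimate $\hat\mu$ is unbiased, and its MSE is at most
$\dfrac{K^2L}{d}\cdot\dfrac{c^2}{4nm\theta^2}$.
\end{itemize}
\end{theorem}

The setting of \citet[Theorem~2.1]{cok} is $\theta\le\frac14$, $L=\Theta(d)$
and $K=O(1)$. There the three bounds become $O(dm\theta^2\alpha/n)$,
$O(d\log(nm+1))$ and $O(c^2/(nm\theta^2))$, which is their theorem.

\section{The Scalar Poisson Binomial Mechanism}\label{sec:scalar}

We first treat a single coordinate. Client $i$ holds $x_i\in[-c,c]$ and sends
$Y_i\sim\Binom(m,p_i)$, where
$p_i=\frac12+\frac\theta cx_i\in[\frac12-\theta,\frac12+\theta]$. The server
returns $\hat\mu=\frac{c}{nm\theta}\bigl(\sum_iY_i-\frac{nm}2\bigr)$.

\paragraph{Utility of the scalar PBM.}
The sum $\sum_iY_i$ lies in $\{0,\dots,nm\}$, so it is determined by its
residue modulo $nm+1$. It has mean $\frac{nm}2+\frac{nm\theta}c\mu$ and
variance $m\sum_ip_i(1-p_i)\le\frac{nm}4$. Hence
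\begin{equation}\label{eq:utility}
\E\hat\mu=\mu,\qquad \E(\hat\mu-\mu)^2\le\frac{c^2}{4nm\theta^2}.
\end{equation}

\paragraph{Privacy of the scalar PBM.}
The following guarantee is a consequence of Theorem~\ref{thm:rdp} below.

\begin{corollary}\label{cor:rdp}
For every $\alpha>1$, the sum $\sum_iY_i$ is
$\bigl(\alpha,\frac{32\theta^2}{(1-2\theta)^4}\frac{\alpha m}n\bigr)$-RDP.
\end{corollary}

\subsection{Analysis of the RDP}

After relabeling, the client whose data changes is client $1$. Write $P_Y$
for the law of $Y$, and set
\[
h(\alpha)=\begin{cases}4,&1<\alpha\le2,\\
\alpha^2/(\alpha-1),&\alpha\ge2.\end{cases}
\]
Since $h(\alpha)\le4\alpha$, the next theorem implies
Corollary~\ref{cor:rdp}. Its hypotheses are symmetric in $p_1$ and $p_1'$, so
it covers both directions of the divergence.

\begin{theorem}\label{thm:rdp}
Let $0\le\theta<\frac12$ and
$p_1',p_1,\dots,p_n\in[\frac12-\theta,\frac12+\theta]$. Let
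$Y_1'\sim\Binom(m,p_1')$ and $Y_i\sim\Binom(m,p_i)$ be independent. For every
$\alpha>1$,
\[
D_\alpha\bigl(P_{Y_1'+Y_2+\dots+Y_n}\,\big\|\,P_{Y_1+Y_2+\dots+Y_n}\bigr)
\le\frac{8\theta^2}{(1-2\theta)^4}\,h(\alpha)\,\frac mn .
\]
\end{theorem}

\begin{remark}
This is Theorem~3.3 of \citet{cok} with their universal constant equal to $8$.
Their statement prints $\min(4,\alpha^2/(\alpha-1))$, a misprint for the
factor $h(\alpha)$ that their proof gives. The printed minimum always equals
$4$, and no such bound can hold for all $\alpha$. Indeed, the likelihood ratio
at the point $nm$ is $(p_1'/p_1)^m$, so the limit of the divergence as
$\alpha\to\infty$ is at least $m\log(p_1'/p_1)$, whatever $n$ is.
\end{remark}

We now prove Theorem~\ref{thm:rdp}.

\paragraph{Step 0: reducing to one trial.}
Let $X_1'\sim\Ber(p_1')$ and $X_i\sim\Ber(p_i)$ be independent. Let $Q$ be the
law of $S=X_1+\dots+X_n$, and let $P$ be the law of $X_1'+X_2+\dots+X_n$. The
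two sums in the theorem are distributed as sums of $m$ independent samples
from $P$ and from $Q$, respectively. By data processing and additivity, their
divergence is at most $mD_\alpha(P\|Q)$.

\paragraph{Step 1: spreading the change over all clients.}
Let $q_1'$ and $q_i$ be the mass functions of $X_1'$ and $X_i$ on $\{0,1\}$,
and put $\Delta=q_1'-q_1$. For $i=1,\dots,n$ define
\[
\xi_i=\frac{q_i(X_1)}{q_1(X_1)}\cdot\frac{\Delta(X_i)}{q_i(X_i)},
\qquad\text{and let}\qquad
\bar\xi=\frac1n\sum_{i=1}^n\xi_i .
\]

\begin{lemma}\label{lem:swap}
For every $i$ we have $P(S)/Q(S)-1=\E[\xi_i\mid S]$. Consequently,
\[
\frac{P(S)}{Q(S)}-1=\E[\bar\xi\mid S].
\]
\end{lemma}

\begin{proof}
Fix $k\in\{0,\dots,n\}$, and let $b$ range over the vectors in $\{0,1\}^n$
with $b_1+\dots+b_n=k$. Exchanging $b_1$ and $b_i$ permutes these vectors, so
for each $i\ge2$,
\[
P(k)-Q(k)
=\sum_b\Delta(b_1)\prod_{j\ne1}q_j(b_j)
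=\sum_b q_i(b_1)\,\Delta(b_i)\prod_{j\ne1,i}q_j(b_j).
\]
The vector $(X_1,\dots,X_n)$ equals $b$ with probability $\prod_jq_j(b_j)$.
Thus the first sum is $\E[\xi_1\mathbf 1_{\{S=k\}}]$ and the second is
$\E[\xi_i\mathbf 1_{\{S=k\}}]$. Divide by $Q(k)>0$.
\end{proof}

\paragraph{Step 2: applying Hoeffding's lemma.}
Put $\delta=p_1'-p_1$. The variable $\Delta(X_i)/q_i(X_i)$ has mean
$\Delta(0)+\Delta(1)=0$, and its two values are $\delta/q_i(1)$ and
$-\delta/q_i(0)$. So, given $X_1=x$, the variables $\xi_2,\dots,\xi_n$ are
independent and centered, and $\xi_i$ lies in an interval of length
\[
\frac{q_i(x)}{q_1(x)}\cdot\frac{|\delta|}{q_i(0)\,q_i(1)}
=\frac{|\delta|}{q_1(x)\,q_i(1-x)}
\le\frac{8\theta}{(1-2\theta)^2}=:w .
\]
The variable $\xi_1$ is a centered function of $X_1$, and it lies in an
interval of length $|\delta|/(q_1(0)q_1(1))\le w$. Hoeffding's lemma gives,
for all real $t$,
\begin{equation}\label{eq:mgf}
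\E e^{t\bar\xi}
=\E\Bigl[e^{t\xi_1/n}\prod_{i=2}^n\E\bigl[e^{t\xi_i/n}\bigm|X_1\bigr]\Bigr]
\le e^{t^2w^2/(8n)}.
\end{equation}

\paragraph{Step 3: concluding.}
By $r\le e^{r-1}$ and Lemma~\ref{lem:swap}, then Jensen's inequality, and
then \eqref{eq:mgf},
\[
\E\left[\left(\frac{P(S)}{Q(S)}\right)^{\alpha}\right]
\le\E e^{\alpha\E[\bar\xi\mid S]}
\le\E e^{\alpha\bar\xi}
\le e^{\alpha^2w^2/(8n)}.
\]
Taking logarithms and dividing by $\alpha-1$, we get
\[
D_\alpha(P\|Q)\le\frac{8\theta^2}{(1-2\theta)^4}\cdot
\frac{\alpha^2}{\alpha-1}\cdot\frac1n .
\]
For $\alpha<2$ use $D_\alpha\le D_2$. With Step~0, this proves
Theorem~\ref{thm:rdp}. \qed

\section{The Multi-dimensional PBM}

The extension to vectors follows \citet{cok}. We give it in full.

\subsection{Kashin's representation}

\begin{definition}\label{def:kashin}
A matrix $U\in\R^{d\times L}$ is a \emph{Kashin frame of level $K$} if
$UU^\top=I_d$ and every $x\in\R^d$ can be written as $x=Uy$ with
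$\|y\|_\infty\le K\|x\|_2/\sqrt L$.
\end{definition}

Fix one such $y$ for each $x$. Since $L\ge d$, an input of norm at most $c$
has $\|y\|_\infty\le c'$, as Algorithm~\ref{alg:pbm} requires.
Theorem~\ref{thm:main} holds for every Kashin frame. The following classical
result serves only to supply the algorithm with a good one.

\begin{lemma}[\citealp{kashin,lv}]
There is an absolute constant $K$ such that, for every $d$, there is a Kashin
frame of level $K$ with $L\le2d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Algorithm~\ref{alg:pbm} runs the scalar PBM, with $c'$ in place of $c$, on
each of $L$ coordinates. This gives the communication cost.

For fixed inputs, the $L$ coordinate sums are independent. Replacing one
client's vector changes only that client's parameter in each coordinate.
Corollary~\ref{cor:rdp} and additivity therefore give the RDP bound for
$\sum_iZ_i$, and data processing gives it for $\hat\mu$.

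Finally, let $\bar y=\frac1n\sum_iy_i$, so that $U\bar y=\mu$. By
\eqref{eq:utility} we have $\E\hat y=\bar y$, and hence $\E\hat\mu=\mu$.
Since $UU^\top=I_d$, the matrix $U$ has operator norm $1$. Using
\eqref{eq:utility} again,
\[
\E\|\hat\mu-\mu\|_2^2\le\E\|\hat y-\bar y\|_2^2
\le\frac{L(c')^2}{4nm\theta^2}
=\frac{K^2L}{d}\cdot\frac{c^2}{4nm\theta^2}.
\]
This completes the proof. \qed

\section{Conclusion}

A sum does not record which client supplied which term. The effect of
changing one client can therefore be attributed to any of the $n$ clients,
and averaging over these choices produces the factor $1/n$ in the privacy
bound. All $n$ choices are expressed under the same product measure, which is
why Hoeffding's lemma is the only concentration result needed.

\appendix

\section{Matching the Gaussian constant}

The proof of Theorem~\ref{thm:main} is complete without this appendix. Here
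we replace Step~3 by a more careful estimate.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:rdp} holds with $\alpha$ in place of $h(\alpha)$. Hence
Corollary~\ref{cor:rdp} and Theorem~\ref{thm:main} hold with $8$ in place of
$32$.
\end{proposition}

For comparison, replacing one scalar input moves $\mu$ by at most $2c/n$.
Adding Gaussian noise with the variance $V=c^2/(4nm\theta^2)$ from
\eqref{eq:utility} therefore has RDP parameter
$\alpha(2c/n)^2/(2V)=8\alpha m\theta^2/n$ \citep{mironov}. The scalar PBM has
MSE at most $V$, and its RDP parameter is at most $(1-2\theta)^{-4}$ times
the Gaussian one, for all $n$, $m$ and $\alpha$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put
\[
W=\frac{P(S)}{Q(S)}-1,\qquad a=\alpha(\alpha-1),\qquad
v=\frac{w^2}{4n}=\frac{16\theta^2}{(1-2\theta)^4\,n}.
\]
By Step~0, it suffices to show that $\E(1+W)^\alpha\le e^{av/2}$. Since
$W>-1$ and $\E W=0$, Taylor's formula gives
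\begin{equation}\label{eq:taylor}
\E(1+W)^\alpha=1+a\,\E\int_0^1(1-s)\,W^2(1+sW)^{\alpha-2}\,ds .
\end{equation}

Suppose first that $\alpha>2$, and let $\beta=\alpha-2$.
Lemma~\ref{lem:swap}, Jensen's inequality and \eqref{eq:mgf} give
$\E e^{\beta W}\le e^{\beta^2v/2}$. Substituting
$(1+sW)^\beta\le e^{\beta sW}$ in \eqref{eq:taylor} and integrating,
\[
\E(1+W)^\alpha
\le1+\frac a{\beta^2}\,\E\bigl[e^{\beta W}-1-\beta W\bigr]
\le1+\frac a{\beta^2}\bigl(e^{\beta^2v/2}-1\bigr)
\le e^{av/2}.
\]
The last step is Bernoulli's inequality with exponent $a/\beta^2\ge1$.

Now suppose that $1<\alpha\le2$, and let $\rho=\frac{1+2\theta}{1-2\theta}$.
Since $q_1'\ge q_1/\rho$, we have $1+W\ge1/\rho$, and so
$(1+sW)^{\alpha-2}\le\rho$ for $s\in[0,1]$. Also, for every $i$,
\[
\E\xi_i^2
=\Bigl(\sum_{x\in\{0,1\}}\frac{q_i(x)^2}{q_1(x)}\Bigr)
\frac{\delta^2}{p_i(1-p_i)}
\le\rho\,\frac{16\theta^2}{1-4\theta^2}
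=\frac{16\theta^2}{(1-2\theta)^2}.
\]
The $\xi_i$ are orthogonal by Step~2, so Lemma~\ref{lem:swap} and Jensen's
inequality give $\E W^2\le\E\bar\xi^{\,2}=n^{-2}\sum_i\E\xi_i^2$. As
$\rho\le(1-2\theta)^{-2}$, it follows that $\rho\,\E W^2\le v$. Then
\eqref{eq:taylor} yields $\E(1+W)^\alpha\le1+av/2\le e^{av/2}$.
\end{proof}

\end{document}
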